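\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ve}{v_{\varepsilon}}
\newcommand{\Ex}{\mathbb{E}}
\setlist{topsep=4pt,itemsep=3pt,leftmargin=*}
\title{A Short Proof of Instance Optimality\\for Private Moment Estimation in the Add-Remove Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the theorem of Takakura (2026) that gives the exact asymptotic local minimax error of empirical means, variances, and covariances under pure differential privacy in the add-remove model.
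We give a short, self-contained proof of both the lower bound and its attainment, for every privacy level.
The bound is attained by a single noise addition: we add staircase noise at the local sensitivity, and with a small probability we add heavy-tailed noise instead.
This requires no preliminary estimate or budget selection, and the error is given by an exact formula.
The lower bound, including the optimality of staircase noise, follows from one prior distribution and one quadratic identity.
\end{abstract}

\section{Introduction}
Means, variances, and covariances are among the statistics most often released under differential privacy (DP)~\citep{dwork2006}.
In the \textit{add-remove model}, a release must hide whether any given record is present, so even the size $n$ of the dataset is private.
The worst-case error in this model was determined by \citet{kulesza2024} for the mean, and by \citet{takakura2025} for variance and covariance in the high-privacy regime.

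Recently, \citet{takakura2026} determined the optimal error for individual datasets.
Let $\Delta_f(D)$ be the largest influence that one record can have on a statistic $f$ at a dataset $D$, and let $\ve$ be the variance of optimal staircase noise~\citep{geng2016}.
The main theorem of that work says that the local minimax error around $D$ is asymptotically $\Delta_f(D)^2\ve/n^2$, and that one $\eps$-DP mechanism attains it around all datasets simultaneously.

The original proof is long because the right noise scale $\Delta_f(D)/n$ is private.
That scale is estimated in a preliminary phase, whose budget must vanish at a rate that again depends on $n$.
The budget is therefore selected privately from an infinite sequence of correlated Laplace releases.
A further construction makes the selection terminate, and the preliminary errors are then tracked through the final estimator.
The lower bound passes to a limiting distribution and invokes the optimality theorem for staircase noise, which has a long proof of its own.
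This leads to the following question:
\textit{Can the optimal error be attained without estimating the noise scale, and can its optimality be verified directly?}

In this work, we do both.
Staircase noise at the true local scale violates the privacy inequality, but only by $O(1/n)$ times a heavy-tailed density.
A heavy-tailed mechanism can satisfy the same inequality with room to spare.
Running it with probability of order $n^{-1/2}$ thus repairs privacy without changing the leading term of the error.

The theorem itself is due to \citet{takakura2026}. Our contributions concern its proof:
\begin{itemize}
\item We prove the lower bound (Theorem~\ref{thm:lower}) without a limiting distribution or an external optimality theorem.
\item We attain it (Proposition~\ref{prop:privacy} and Theorem~\ref{thm:upper}) with a one-step estimator that replaces the two-phase estimators. One argument covers all three statistics.
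\item As by-products, the estimator is unbiased, and the remainder in its normalized error is $O(n^{-1/2})$ in place of $O(n^{-2/5})$.
\end{itemize}

\subsection{Related Work}

\paragraph{Sharp lower bounds.}
\citet{kulesza2024} reduce sum estimation to mean estimation.
From \citet{takakura2026} we take the local form of this idea: insert records whose influences lie on a grid, and average over their multiplicities.
We replace the uniform average by a two-sided geometric one, which gives an exact ratio inequality at finite size.
Lemma~\ref{lem:staircase} is the quadratic-loss case, for densities, of the theorem of \citet{geng2016}, who treat general losses by discretization and a sequence of structural reductions.
Our proof of it is a weak-duality argument, a method that \citet{koufogiannis2015} applied to Laplace noise under Lipschitz privacy.

\paragraph{Smooth sensitivity.}
Heavy-tailed noise with a data-dependent scale goes back to \citet{nissim2007}; see also \citet{bun2019}.
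\citet{kamath2023} use it for unbiased mean estimation with unknown $n$, and our heavy-tailed component is a mechanism of this standard kind.
\citet{hladik2024} and \citet{yamamoto2026} construct smooth-sensitivity analogues of Laplace and staircase noise, respectively.
Their smoothness parameter is fixed in advance, whereas recovering the unsmoothed noise would require it to vanish as the private size $n$ grows.

\paragraph{Privacy by mixing.}
Mixing a nearly private mechanism with a fixed distribution is a known way to obtain pure DP~\citep{balcer2017,lin2025}.
A recent preprint lets the mixing weight depend on the data~\citep[Lemma 5.1]{structured2026}.
In our problem, a fixed distribution could only be given weight $o(n^{-2})$.
We mix with a second mechanism that is already accurate to order $1/n$, which permits a much larger weight.

\section{Problem Settings}
Fix $\eps,R>0$ and a statistic $f\in\{\mu,v,c\}$, where
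\[
\mu=\frac1n\sum_i x_i,\qquad v=\frac1n\sum_i(x_i-\mu)^2,\qquad c=\frac1n\sum_i(x_i-\mu_x)(y_i-\mu_y).
\]
A dataset is a finite multiset of records, which lie in $[-R,R]$ for $\mu$ and $v$, and in $[-R,R]^2$ for $c$.
We set all moments of the empty dataset to zero.
We write $D\sim E$ if $D$ and $E$ differ by one insertion or deletion, and $B_k(D)$ for the set of datasets within $k$ such steps of $D$.

\begin{definition}[Differential privacy~\citep{dwork2006}]
A real-valued mechanism $A$ is $\eps$-DP if $\Pr[A(D)\in S]\le e^\eps\Pr[A(E)\in S]$ whenever $D\sim E$ and $S$ is measurable.
\end{definition}

\begin{definition}[Normalized minimax risks~\citep{kulesza2024,takakura2026}]
Write $L_f(A,D)=\Ex[(A(D)-f(D))^2]$.
The local risk at a dataset $D$ of size $n>k$ and the global risk are
\[
\risk^f_{n,k}(D)=\inf_A\sup_{E\in B_k(D)}n^2L_f(A,E),\qquad
\risk^f_n=\inf_A\sup_{|E|\ge n}|E|^2L_f(A,E),
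\]
where $A$ ranges over all $\eps$-DP mechanisms.
\end{definition}

\section{Preliminaries}
This section introduces the two noise distributions and the one lemma about moments that we use.

\subsection{Staircase and Heavy-Tailed Noise}
For $\eta>0$, put
\begin{equation}\label{eq:parameters}
q=e^{-\eta},\qquad h=\Bigl(\frac{q(1+q)}2\Bigr)^{1/3},\qquad
\gamma=\frac{h-q}{1-q}\in(0,1),\qquad v_\eta=\frac{h^2+q}{(1-q)^2}.
\end{equation}
Taking $\eta=\eps$, the staircase noise $T$ of \citet{geng2016} has density
\[
\varphi(z)=\frac{1-q}{2h}\,q^{\lceil|z|-\gamma\rceil}.
\]
This density is even, decays exponentially, and satisfies $\varphi(z)\le e^\eps\varphi(z')$ for $|z-z'|\le1$.
Its variance is $\ve$, as Lemma~\ref{lem:staircase} also shows.

The heavy-tailed noise $V$ has density $\frac32(1+|z|)^{-4}$.
It has mean zero and variance one.

\subsection{Influence of a Record}
As in \citet{takakura2026}, define the influence function $\psi_D$ for $f=\mu,v,c$ respectively by
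\[
x-\mu,\qquad (x-\mu)^2-v,\qquad (x-\mu_x)(y-\mu_y)-c,
\]
where the moments are those of $D$.
Let $\Delta_f(D)=\max_u|\psi_D(u)|$, with $u$ ranging over all possible records. Explicitly,
\[
\Delta_\mu=R+|\mu|,\qquad \Delta_v=\max\{v,(R+|\mu|)^2-v\},\qquad
\Delta_c=\max_{x,y=\pm R}|\psi_D(x,y)|.
\]
Rescaling the records multiplies $f$ and $\Delta_f$ by the same factor.
We therefore take $R=1$ in all lemmas, constructions, and proofs.

\begin{lemma}[Linearization]\label{lem:linear}
The following hold with absolute implied constants.
\begin{enumerate}[label=(\alph*)]
\item The range of $\psi_D$ is a closed interval containing $0$, and $\frac12\le\Delta_f(D)\le4$.
\item Let $E\ne\emptyset$ arise from $D$ by inserting ($\sigma_i=1$) or deleting ($\sigma_i=-1$) records $u_1,\dots,u_k$. Then
\[
f(E)-f(D)=\frac1{|E|}\sum_{i=1}^k\sigma_i\psi_D(u_i)+O\Bigl(\frac{k^2}{|E|^2}\Bigr),\qquad
\Delta_f(E)-\Delta_f(D)=O\Bigl(\frac k{|E|}\Bigr).
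\]
\item If $D\sim E$ and $N=|D|+1$, then
\[
|f(E)-f(D)|\le\Delta_f(D)/N+O(N^{-2}),\qquad \Delta_f(E)-\Delta_f(D)=O(N^{-1}).
\]
\end{enumerate}
\end{lemma}
The computation is given in Appendix~\ref{app:linear}.

\section{Sharp Local Lower Bounds}
We state both halves of the main theorem for sequences satisfying
\begin{equation}\label{eq:sequence}
|D_n|=n,\qquad \Delta_f(D_n)\to\Delta_{f,*},\qquad k_n\to\infty,\qquad k_n/n\to0.
\end{equation}
\citet{takakura2026} assumes that the relevant moments of $D_n$ converge, which implies that $\Delta_f(D_n)$ converges.
Thus Eq.~\eqref{eq:sequence} covers every case considered there.
For mean estimation, it also allows $\mu(D_n)\to\pm R$.

\begin{theorem}[Lower bound on local minimax risk]\label{thm:lower}
Let $f\in\{\mu,v,c\}$. Under Eq.~\eqref{eq:sequence},
\[
\liminf_{n\to\infty}\risk^f_{n,k_n}(D_n)\ge\Delta_{f,*}^2\ve.
\]
\end{theorem}

\begin{proof}[Proof outline]
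Insert records with normalized influences $1/d,2/d,\dots,1$, drawing their multiplicities from a two-sided geometric distribution.
Changing one multiplicity by one costs a factor $e^{1/d}$ in the prior and $e^\eps$ in the mechanism.
Hence the normalized error, after rounding and smoothing at scale $1/d$, has a density that changes by a factor of at most $e^{\eps+1/d}$ over distances up to one.
A quadratic identity shows that such a density has second moment at least $v_{\eps+1/d}$.
Appendix~\ref{app:lower} gives the complete proof.
\end{proof}

\section{Moment Estimation via Noise Mixing}
We now construct one estimator that meets this bound around every dataset.

\subsection{One-Step Estimation Procedure}
Let $a,K\ge1$ be constants, to be chosen depending only on $\eps$.
For a dataset $D$ of size $n\ge0$, put $N=n+1$ and
\begin{equation}\label{eq:scales}
s_D=\frac{\Delta_f(D)}N+\frac1{N^{3/2}},\qquad
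t_D=\frac{a^2}{n+a},\qquad
\beta_D=\sqrt{\frac K{n+K}}.
\end{equation}
Algorithm~\ref{alg:main} uses the exact values of these quantities.

\begin{algorithm}[htbp]
\caption{Moment Estimation ($M_f$)}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Dataset $D$; parameters $\eps,a,K$.
\STATE Compute $s_D,t_D,\beta_D$ by Eq.~\eqref{eq:scales}.
\STATE With probability $1-\beta_D$, output $f(D)+s_DT$. Otherwise, output $f(D)+t_DV$.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy and Error Analysis}

\begin{proposition}[Privacy]\label{prop:privacy}
There are $a,K\ge1$, depending only on $\eps$, such that $M_f$ is $\eps$-DP on datasets of all sizes for each $f\in\{\mu,v,c\}$.
\end{proposition}

\begin{proof}[Proof outline]
Let $F_D$ and $G_D$ be the densities of the staircase branch and the heavy-tailed branch.
For large $a$ and $D\sim E$, we have pointwise
\[
F_D-e^\eps F_E\le O(1/N)\,G_D,\qquad G_D-e^\eps G_E\le-(e^{\eps/2}-1)\,G_D.
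\]
For large $K$, the second bound weighted by $\beta_D$ outweighs both the first bound weighted by $1-\beta_D$ and the change from $\beta_D$ to $\beta_E$.
Appendix~\ref{app:privacy} gives the complete proof.
\end{proof}

We fix these values of $a$ and $K$.

\begin{theorem}[Optimality for mean, variance, and covariance estimation]\label{thm:upper}
Let $f\in\{\mu,v,c\}$. The estimator $M_f$ is unbiased, and uniformly over datasets of size $n\ge1$,
\begin{equation}\label{eq:uniform}
n^2L_f(M_f,D)=\Delta_f(D)^2\ve+O(n^{-1/2}),
\end{equation}
with a constant depending only on $\eps$ and $R$. Under Eq.~\eqref{eq:sequence},
\[
\lim_{n\to\infty}\sup_{E\in B_{k_n}(D_n)}n^2L_f(M_f,E)=\lim_{n\to\infty}\risk^f_{n,k_n}(D_n)=\Delta_{f,*}^2\ve.
\]
\end{theorem}

The worst-case constants of \citet{kulesza2024} and \citet{takakura2026} follow.

\begin{corollary}[Global minimax optimality]\label{cor:global}
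As $n\to\infty$, both $\risk_n^f$ and $\sup_{|D|\ge n}|D|^2L_f(M_f,D)$ tend to $4R^2\ve$ for $f=\mu$, and to $16R^4\ve$ for $f\in\{v,c\}$.
\end{corollary}
Both statements are proved in Appendix~\ref{app:error}.

\paragraph{Comparison with Two-Phase Estimation.}
\citet[Sections 5 and 6]{takakura2026} establishes attainment with two-phase estimators.
We prove the same privacy and optimality guarantees for a different estimator, and do not reanalyze those algorithms.
Our error analysis has no random denominators or exceptional events, because the output is the true statistic plus noise of known variance.
Projecting the output onto the range of $f$, as the original estimators do, gives up unbiasedness but preserves privacy and cannot increase the error.
The original estimators come with tuned constants and experiments.
We have not optimized $a$ and $K$, and claim no advantage on small datasets.

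\section{Conclusion}
We gave an elementary proof of the sharp local minimax theorem for means, variances, and covariances in the add-remove model.
A rarely used heavy-tailed branch makes it private to calibrate staircase noise directly to the data.
A geometric prior and a quadratic identity show that the resulting constant is optimal.
The proofs of both theorems use the statistic only through Lemma~\ref{lem:linear}.

\begingroup
\small
\begin{thebibliography}{99}
\bibitem[arXiv:2612.34609(2026)]{structured2026}
Pure privacy for structured problems in polynomial time. Preprint, arXiv:2612.34609, 2026.
\bibitem[Balcer and Vadhan(2017)]{balcer2017}
V.~Balcer and S.~Vadhan. Differential privacy on finite computers. arXiv:1709.05396, 2017.
\bibitem[Bun and Steinke(2019)]{bun2019}
M.~Bun and T.~Steinke. Average-case averages: Private algorithms for smooth sensitivity and mean estimation. In \emph{NeurIPS}, 2019.
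\bibitem[Dwork et~al.(2006)]{dwork2006}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem[Geng and Viswanath(2016)]{geng2016}
Q.~Geng and P.~Viswanath. The optimal noise-adding mechanism in differential privacy. \emph{IEEE Transactions on Information Theory}, 62:925--951, 2016. See also arXiv:1212.1186.
\bibitem[Hlad\'ik and T\v{e}tek(2024)]{hladik2024}
R.~Hlad\'ik and J.~T\v{e}tek. Smooth sensitivity revisited: Towards optimality. arXiv:2407.05067, 2024.
\bibitem[Kamath et~al.(2023)]{kamath2023}
G.~Kamath, A.~Mouzakis, M.~Regehr, V.~Singhal, T.~Steinke, and J.~Ullman. A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334, 2023.
\bibitem[Koufogiannis et~al.(2015)]{koufogiannis2015}
F.~Koufogiannis, S.~Han, and G.~J. Pappas. Optimality of the Laplace mechanism in differential privacy. arXiv:1504.00065, 2015.
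\bibitem[Kulesza et~al.(2024)]{kulesza2024}
A.~Kulesza, A.~T. Suresh, and Y.~Wang. Mean estimation in the add-remove model of differential privacy. In \emph{ICML}, 2024. arXiv:2312.06658.
\bibitem[Lin et~al.(2025)]{lin2025}
Y.~Lin, E.~Wang, Y.-A. Ma, and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.
\bibitem[Nissim et~al.(2007)]{nissim2007}
K.~Nissim, S.~Raskhodnikova, and A.~Smith. Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.
\bibitem[Takakura(2026)]{takakura2026}
S.~Takakura. Instance-optimal moment estimation in the add-remove model of differential privacy. arXiv:2611.25425, 2026.
\bibitem[Takakura et~al.(2025)]{takakura2025}
S.~Takakura, S.~P. Liew, and S.~Hasegawa. Optimal variance and covariance estimation under differential privacy in the add-remove model and beyond. arXiv preprint, 2025.
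\bibitem[Yamamoto and Shibuya(2026)]{yamamoto2026}
A.~Yamamoto and T.~Shibuya. Smooth indistinguishable distributions for differentially private mechanisms. arXiv:2612.31386, 2026.
\end{thebibliography}
\endgroup

\appendix

\section{Proof of the Linearization Lemma}\label{app:linear}
\begin{proof}[Proof of Lemma~\ref{lem:linear}]
(a) The function $\psi_D$ is continuous on a compact connected domain and sums to zero over $D$.
If $D$ is empty, it vanishes at the origin.
Its range is therefore a closed interval containing $0$, and it suffices to show that the length of this interval lies in $[1,4]$.
The length is $2$ for the mean and $(1+|\mu|)^2$ for the variance.
For the covariance, it is at least $1$ because $(x-\mu_x)(y-\mu_y)$ takes the value $0$ and a value of modulus at least $1$.
It is at most $4$ because the extremes occur at corners, and between two corners exactly two terms of $xy-\mu_yx-\mu_xy$ change sign.

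(b) Since $\psi_D$ sums to zero over $D$, its average over $E$ is $|E|^{-1}\sum_i\sigma_i\psi_D(u_i)=O(k/|E|)$.
For the mean, this average equals $\mu(E)-\mu(D)$.
For the covariance, it equals
\[
c(E)-c(D)+\bigl(\mu_x(E)-\mu_x(D)\bigr)\bigl(\mu_y(E)-\mu_y(D)\bigr),
\]
and the variance is the case $y=x$.
Each factor of the product is $O(k/|E|)$ by the case of the mean, which proves the expansion.
The factors are also bounded, so every moment appearing in $\psi_D$ changes by $O(k/|E|)$.
Hence $|\Delta_f(E)-\Delta_f(D)|\le\max|\psi_E-\psi_D|=O(k/|E|)$.

(c) If $E\neq\emptyset$, apply (b) with $k=1$ and $1/|E|=1/N+O(N^{-2})$.
Otherwise $N=2$, and all quantities are bounded.
\end{proof}

\section{Proof of the Local Lower Bounds}\label{app:lower}

\subsection{Optimality of Staircase Noise}
\begin{lemma}\label{lem:staircase}
Let $\eta>0$, and let $p$ be a probability density with $p(z')\ge e^{-\eta}p(z)$ whenever $|z-z'|\le1$.
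Then $\int z^2p(z)\,dz\ge v_\eta$.
Equality holds for $p=\varphi$ and $\eta=\eps$.
\end{lemma}

\begin{proof}
We may assume that the second moment is finite.
With $q,h,\gamma$ as in Eq.~\eqref{eq:parameters}, let $g(z)=(q+(1-q)z)^2-h^2$.
Then $g\le0$ on $[0,\gamma]$ and $g\ge0$ on $[\gamma,\infty)$.
Expanding and integrating give
\[
g(z)-q\,g(z+1)=(1-q)^3(z^2-v_\eta),\qquad
\int_0^\gamma g+q\int_\gamma^1g=\frac{q(1+q)-2h^3}3=0.
\]
Let $p_*=\sup_{[0,1]}p$, so that $qp_*\le p\le p_*$ on $[0,1]$. Then
\begin{align*}
(1-q)^3\int_0^\infty(z^2-v_\eta)p(z)\,dz
&=\int_0^1g(z)p(z)\,dz+\int_1^\infty g(z)\bigl(p(z)-q\,p(z-1)\bigr)\,dz\\
&\ge p_*\int_0^\gamma g+qp_*\int_\gamma^1g=0.
\end{align*}
Adding the same inequality for $p(-z)$ proves the bound.
For $p=\varphi$ and $\eta=\eps$, every step is an equality.
\end{proof}

\subsection{Lower Bound for Mean, Variance, and Covariance Estimation}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
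Fix an integer $d\ge1$, and take $n$ so large that $2d^3\le k_n<n$.
Write $D=D_n$, $\Delta=\Delta_f(D)$, and $\eta=\eps+1/d$.
Let $A$ be $\eps$-DP, and put $\rho^2=\sup_{E\in B_{k_n}(D)}n^2L_f(A,E)$.
Implied constants in this proof are absolute.

By Lemma~\ref{lem:linear}(a), there are a sign $\sigma$ and records $u_1,\dots,u_d$ with $\psi_D(u_j)=\sigma\Delta j/d$.
For $m\in\mathbb Z^d$, let $S(m)=\sum_jjm_j$, and let $\bar m$ be the coordinatewise projection of $m$ onto $[0,2d^2]$.
Let $E_m\in B_{k_n}(D)$ consist of $D$ and $\bar m_j$ further copies of each $u_j$.
Draw $X\in\mathbb Z^d$ with independent coordinates and $\Pr[X_j=i]\propto e^{-|i-d^2|/d}$, and set
\[
Y=\frac{\sigma n}\Delta\bigl(A(E_X)-f(D)\bigr),\qquad W=\lfloor dY\rfloor-S(X).
\]

If $m'$ is obtained from $m$ by adding $\pm1$ to coordinate $j$, then $E_{m'}$ and $E_m$ are equal or neighboring.
The form of the prior and the privacy of $A$ give, for every integer $i$,
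\[
\Pr\bigl[X=m',\ \lfloor dY\rfloor=i\bigr]\ge e^{-\eta}\Pr\bigl[X=m,\ \lfloor dY\rfloor=i\bigr].
\]
Taking $i=w+S(m)$ and summing over $m$ yields $\Pr[W=w\mp j]\ge e^{-\eta}\Pr[W=w]$ for all $w\in\mathbb Z$ and $1\le j\le d$.
Let $Z=(W+U)/d$, where $U$ is independent and uniform on $[0,1)$.
Its density $p(z)=d\Pr[W=\lfloor dz\rfloor]$ satisfies the hypothesis of Lemma~\ref{lem:staircase}, since $|z-z'|\le1$ implies $|\lfloor dz\rfloor-\lfloor dz'\rfloor|\le d$.
Therefore $\|Z\|_2\ge\sqrt{v_\eta}$, where $\|Z\|_2=(\Ex Z^2)^{1/2}$.

On the other hand, $Z$ is within $1/d$ of $Y-S(X)/d$.
At most $2d^3$ records are inserted, so Lemma~\ref{lem:linear}(b) gives $\frac{\sigma n}\Delta(f(E_X)-f(D))=S(\bar X)/d+O(d^6/n)$. Hence
\[
Z=\frac{\sigma n}\Delta\bigl(A(E_X)-f(E_X)\bigr)+\sum_{j=1}^d\frac jd(\bar X_j-X_j)+O\Bigl(\frac1d+\frac{d^6}n\Bigr).
\]
The first term has norm at most $\rho/\Delta$.
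The sum has norm $O(1/d)$, because
\[
\Ex(\bar X_j-X_j)^2\le2e^{-d}\sum_{r\ge1}r^2e^{-r/d}=O(d^3e^{-d}).
\]
The triangle inequality now gives $\sqrt{v_{\eps+1/d}}\le\rho/\Delta+O(1/d+d^6/n)$.
Take the infimum over $A$, let $n\to\infty$, and then let $d\to\infty$.
The theorem follows since $v_\eta$ is continuous in $\eta$.
\end{proof}

\section{Proofs for Moment Estimation}

\subsection{Privacy Analysis}\label{app:privacy}
\begin{proof}[Proof of Proposition~\ref{prop:privacy}]
Let $D\sim E$, in either order, and write $n=|D|$ and $N=n+1$.
Fix an output $\theta\in\mathbb R$, and put $z=(\theta-f(D))/s_D$ and $z'=(\theta-f(E))/s_E$.
The density of $M_f(D)$ at $\theta$ is $P_D=(1-\beta_D)F_D+\beta_DG_D$, where
\[
F_D=\frac{\varphi(z)}{s_D},\qquad G_D=\frac{3\,t_D^3}{2\,(t_D+|\theta-f(D)|)^4}.
\]
We show that $P_D\le e^\eps P_E$.

\emph{Step 1: The heavy-tailed branch.}
We have $|t_E-t_D|\le t_D/a$ and $t_D\ge a/N$.
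By Lemma~\ref{lem:linear}(c), $|f(E)-f(D)|=O(1/N)=O(t_D/a)$.
So replacing $D$ by $E$ changes both $t_D$ and $t_D+|\theta-f(D)|$ by factors $1+O(1/a)$, with absolute constants.
We fix $a=a(\eps)$ so large that always
\begin{equation}\label{eq:heavy}
e^{-\eps/2}G_D\le G_E\le e^{\eps/2}G_D.
\end{equation}
From here on, implied constants depend only on $\eps$.
In particular, they do not depend on $K$, which appears in neither $F$ nor $G$.

\emph{Step 2: The staircase branch.}
Both $s_D$ and $t_D$ are $\Theta(1/N)$ by Lemma~\ref{lem:linear}(a), so $G_D=\Theta(N(1+|z|)^{-4})$.
Since $\varphi$ decays exponentially,
\begin{equation}\label{eq:domination}
F_D=O\bigl((1+|z|)^{-2}\bigr)\,G_D.
\end{equation}
We claim that
\begin{equation}\label{eq:defect}
F_D-e^\eps F_E\le O(1/N)\,G_D.
\end{equation}
Lemma~\ref{lem:linear}(c) gives $s_E-s_D=O(N^{-2})$.
If $|z-z'|\le1$, then $s_DF_D\le e^\eps s_EF_E$.
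Thus $F_D-e^\eps F_E\le(1-s_D/s_E)F_D=O(1/N)F_D$, and the claim follows from Eq.~\eqref{eq:domination}.
If $|z-z'|>1$, then Lemma~\ref{lem:linear}(c) gives
\[
s_E<s_E|z'-z|=\bigl|f(D)-f(E)+(s_D-s_E)z\bigr|\le s_E-N^{-3/2}+O\bigl((1+|z|)N^{-2}\bigr).
\]
This forces $(1+|z|)^{-2}=O(1/N)$, and the claim again follows from Eq.~\eqref{eq:domination}.

\emph{Step 3: The mixture.}
The weights satisfy
\[
\frac{1-\beta_D}N\le\frac{1-\beta_D^2}N\le\frac1{n+K}\le\frac{\beta_D}K,\qquad
\Bigl|\frac{\beta_E}{\beta_D}-1\Bigr|\le\Bigl|\frac{\beta_E^2}{\beta_D^2}-1\Bigr|=\frac1{|E|+K}\le\frac1K.
\]
Also $F_E+G_E=O(G_D)$, by Eq.~\eqref{eq:domination} applied to $E$ and Eq.~\eqref{eq:heavy}.
Combining these bounds with Eqs.~\eqref{eq:heavy} and~\eqref{eq:defect}, we obtain
\begin{align*}
P_D-e^\eps P_E
&=(1-\beta_D)(F_D-e^\eps F_E)+e^\eps(\beta_E-\beta_D)(F_E-G_E)+\beta_D(G_D-e^\eps G_E)\\
&\le\bigl(O(1/K)-(e^{\eps/2}-1)\bigr)\,\beta_DG_D.
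\end{align*}
For a sufficiently large $K=K(\eps)$, this is negative for all $D\sim E$ and all $\theta$.
\end{proof}

\subsection{Error Analysis}\label{app:error}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Both noises are centered, so $M_f$ is unbiased and
\[
L_f(M_f,D)=(1-\beta_D)s_D^2\ve+\beta_Dt_D^2.
\]
Eq.~\eqref{eq:uniform} follows from $ns_D=\Delta_f(D)+O(n^{-1/2})$, $nt_D\le a^2$, and $\beta_D\le\sqrt{K/n}$.
Uniformly over $E\in B_{k_n}(D_n)$, we have $|E|/n\to1$, and $\Delta_f(E)\to\Delta_{f,*}$ by Lemma~\ref{lem:linear}(b).
Applying Eq.~\eqref{eq:uniform} to each $E$ shows that the supremum in the theorem tends to $\Delta_{f,*}^2\ve$.
By Proposition~\ref{prop:privacy}, this supremum is at least $\risk^f_{n,k_n}(D_n)$, and Theorem~\ref{thm:lower} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
We have $\Delta_\mu\le2$ and $\Delta_v,\Delta_c\le4$, so Eq.~\eqref{eq:uniform} gives the upper bounds.
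These values of $\Delta_f$ are attained by the dataset $D_m$ consisting of $m$ copies of the record $1$, or of $(1,1)$ for covariance.
With $k_m=\lfloor\sqrt m\rfloor$, we have $\risk_n^f\ge(1-k_m/m)^2\,\risk^f_{m,k_m}(D_m)$ whenever $m-k_m\ge n$.
Letting $m\to\infty$ and applying Theorem~\ref{thm:lower} gives the lower bounds.
\end{proof}

\end{document}
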